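# Must Score Errors Propagate? The Exact Cost of Confining Them in Conformal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learned score is calibrated with one global threshold, an error made in one part of the covariate space is paid for everywhere: the known pointwise bound contains the score error averaged over the whole population. We remove this term. Given $k$ arbitrary, possibly overlapping regions and $m$ calibration labels, we construct a marginally valid rule whose coverage and length errors in each region are bounded by the score error in that same region, plus a remainder. We find the order of the smallest possible remainder in every $L^p$ norm. Let $\delta$ be the failure probability and $\lambda\asymp\log(k/\delta)$. The remainder is $\sqrt{\lambda/m}$ for $p\le2$, the smaller of $k^{(p-2)/(2p-2)}\sqrt{\lambda/m}$ and $(\lambda/m)^{1/p}$ for $p>2$, and $\sqrt{k\lambda/m}$ for a guarantee at every covariate. For $\delta\le1/m$, matching lower bounds hold against all marginally valid procedures. A variant of the rule matches, in root mean square and up to a logarithm, the better of the bounds for score adaptation and local calibration on every ball at once.

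## 1 Introduction

Split conformal prediction turns any fitted score into prediction sets with marginal coverage $1-\alpha$ (Vovk et al., 2005). How close those sets come to conditional coverage depends on the score. Let $\Delta(x)$ be the error at $x$ of a learned score, relative to an ideal score whose conditional $(1-\alpha)$-quantile is constant. Anonymous (2026, Theorem 2) shows that, after global calibration on $m$ labels, the coverage and length errors satisfy

$$\mathrm{Err}(x)\lesssim\Delta(x)+\|\Delta\|_{L^1(P_X)}+\sqrt{\log(2/\delta)/m}\tag{1}$$

for all $x$, with probability $1-\delta$. Their Proposition 3 shows that global calibration cannot avoid the middle term. A subpopulation on which the score is perfect inherits the errors made on the others, however large $m$ is.

We ask whether marginal validity itself forces this. Take a family $\mathcal G$ of $k$ regions, such as demographic groups or neighbourhoods of many sizes. We are not told on which of them the score is accurate. We want the error in each region to depend only on the score error in that region. Disjoint regions can be calibrated separately. With overlapping regions, the extra coverage that validity requires must be placed without disturbing any region that might be well fitted.

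Our results are as follows. **1** A one-pass calibration rule confines the error in every region simultaneously (Theorem 1). Its pointwise version is deterministic and gives (1) when $\mathcal G=\{\mathcal X\}$. **2** Its remainder has the optimal order in $m$, $k$ and $\delta\le 1/m$, for every $p\in[1,\infty]$ (Theorem 3). The dependence on $k$ changes from logarithmic to polynomial at $p=2$. **3** Each region may carry its own candidate threshold. The choice between adapting the score and localizing the calibration can then be made by the data, region by region (Theorem 5 and Corollary 6).

**Related work.** Anonymous (2026) is our starting point, and we use its score assumptions. Population averages of the estimation error also enter the bounds of Laplante (2026), Min et al. (2026) and Isaev et al. (2026). For randomly localized conformal prediction (RLCP; Hore and Barber, 2025), Conrad et al. (2026) replace the population average by an average over the realized neighbourhood, for one kernel and bandwidth fixed in advance.

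Several methods guarantee *average* coverage on overlapping groups (Barber et al., 2021; Bastani et al., 2022; Jung et al., 2023; Gibbs et al., 2025). This does not confine errors. For example, take uniform scores, two independent groups of mass $1/2$, and a small score error $c$ outside their union. Population quantile regression on the two indicators and a constant leaves a coverage error of $c/4$ at every covariate. Separate calibration on all intersections avoids this, but there can be $2^k$ of them.

Our rule borrows from online learning. Choosing the prediction so that a system of bets breaks even is defensive forecasting (Vovk, Takemura and Shafer, 2005). Weights that act only inside a region are the specialists of Freund et al. (1997), used for groupwise excess risk by Blum and Lykouris (2020) and Tosh and Hsu (2022). Our case $p=2$ is closest to that work. Pathwise control of the miscoverage count appears in Gibbs and Candès (2021), and passing to a random or averaged iterate is the usual online-to-batch conversion (see Cesa-Bianchi et al., 2004). To our knowledge, confinement under exact marginal validity, the caps needed for $p>2$, and the lower bounds are new.

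**Data and scores.** We condition on all training data. The calibration pairs $(X_i,Y_i)_{i\le m}$ and the test pair $(X,Y)$ are i.i.d. in $\mathcal X\times\mathbb R$, where $\mathcal X$ is any measurable space. Put $\tau=1-\alpha$. For a score $S$, let $F(\cdot\mid x)$ be its conditional CDF, $q(x)$ its conditional $\tau$-quantile, and $C^\circ(x)=\{y:S(x,y)\le q(x)\}$ the oracle set. The error of a prediction set $C$ is

$$\mathrm{Err}(x)=\big|P_{Y|X=x}(C(x))-\tau\big|\ \vee\ \big||C(x)|-|C^\circ(x)|\big|.$$

A learned score $\widehat S$ targets $S-q$, with measurable error

$$\Delta(x)=\sup_y|\widehat S(x,y)-S(x,y)+q(x)|.$$

For $\widehat S=S-\widehat q$, this is $|\widehat q(x)-q(x)|$. The definition also covers any ideal score with a known constant quantile, after subtracting that constant.

**A 1.** *For every $x$, $F(\cdot\mid x)$ is $\sigma_{\rm up}$-Lipschitz, and $|F(q(x)+v\mid x)-\tau|\ge\sigma_{\rm low}|v|$ for $|v|\le r_0$. Here $\sigma_{\rm low},r_0>0$.*

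**A 2.** *For every $x$, the map $t\mapsto|\{y:S(x,y)\le t\}|$ is finite and $L_{\rm len}$-Lipschitz.*

A 2 is used only for length. Put $\sigma=\sigma_{\rm low}(r_0\wedge1)$, so that $\sigma\le\alpha$. By monotonicity,

$$\operatorname{sgn}(v)\{F(q(x)+v\mid x)-\tau\}\ge\sigma|v|\qquad(|v|\le1).\tag{2}$$

The regions are measurable and may depend on the training data. They generate a finite partition of $\mathcal X$, whose members we call *cells*. Let $\bar\Delta$ be the conditional expectation of $\Delta$ given the cell. The last condition fixes the units of the score.

**A 3.** *On each cell of positive mass, either $\Delta\le1/2$ or $\sigma_{\rm up}\bar\Delta\le\sigma/2$.*

The first option holds after rescaling when $\Delta$ has a known bound. For $\mathcal G=\{\mathcal X\}$, the second is, up to constants, the smallness condition under which (1) is proved.

We write $\|\cdot\|_p$ for the $L^p(P_X)$ norm and $Pf=\int f\,dP_X$. If a rule makes a random draw for each test point, $\mathrm{Err}$ is the error of the set actually returned, and the norm integrates over the draw too. Unless stated otherwise, constants in $\lesssim$ depend only on $(p,\sigma,\sigma_{\rm up},L_{\rm len})$.

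## 2 Calibration That Confines the Score Error

Fix $p\in[1,\infty]$ and $\delta\in(0,1)$. Set $\lambda=\log(64k/\delta)$ and

$$\varepsilon=\varepsilon_p=\begin{cases}\sqrt{\lambda/m},&1\le p\le2,\\[2pt] \min\big\{k^{\frac{p-2}{2(p-1)}}\sqrt{\lambda/m},\ (\lambda/m)^{1/p}\big\},&2<p\le\infty.\end{cases}\tag{3}$$

Exponents at $p=\infty$ are read as limits. If $3\varepsilon>\alpha$, the rule returns $\mathbb R$. Otherwise it returns

$$\widehat C(x)=\{y:\widehat S(x,y)\le\widehat u(x)\},$$

where the correction $\widehat u\ge0$ is computed as follows.

**Parameters.** Put $b=m\varepsilon$. Let $\theta=1$ for $p\le2$, and $\theta=1\wedge k^{p/(2p-2)}\sqrt{\lambda/m}$ for $p>2$. Write $\kappa_j=2^j\theta$. For finite $p$, let

$$\psi(v)=v\Big(\frac{|v|+\varepsilon}{s}\Big)^{p-2},\qquad s=\begin{cases}\varepsilon,&p\le2,\\ \theta,&p>2.\end{cases}$$

This function is odd, continuous and increasing. For $p=\infty$, let $\psi=0$. For integers $l\ge1$, let $\psi_l$ be $2^{-l}\psi$ truncated to $[-1/2,1/2]$.

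**State.** The rule maintains:

- a stake $\mu$, initially $1$;
- weights $W_{G,l}$, initially $2^{-l}b/k$;
- levels $j_G$, initially $0$;
- accounts, initially with balance $0$. There is a common account with debt limit $b$. For each $G$ and $j\ge0$ with $\kappa_j<1$, there is an account $(G,j)$ with debt limit $2^{-j/2}b/k$.

The state determines a cap $\kappa$, a correction $u$ and an unspent stake $g$:

$$\kappa(x)=1\wedge\min_{G\ni x}\kappa_{j_G},\qquad \Psi(x,t)=\sum_{G\ni x}\sum_{l\ge1}W_{G,l}\psi_l(t),$$

$$u(x)=\max\{t\in[0,\kappa(x)]:\Psi(x,t)\le\mu\},\qquad g(x)=\mu-\Psi(x,u(x)).\tag{4}$$

Thus $0\le g\le\mu$, and $g(x)>0$ only if $u(x)=\kappa(x)$. If $\kappa(x)<1$, we assign $x$ to the account $(G,j_G)$ of the first region attaining the minimum. Otherwise we assign it to the common account.

**Update.** A subscript $i$ denotes a quantity before observation $i$ is read. Put

$$\xi_i=\mathbb 1\{\widehat S(X_i,Y_i)\le u_i(X_i)\}-\tau-3\varepsilon\in[-1,1].$$

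1. Multiply $\mu$ by $1-\xi_i/b$.
2. For each $G\ni X_i$ and each $l$, multiply $W_{G,l}$ by $1+\psi_l(u_i(X_i))\xi_i$.
3. Add $g_i(X_i)\xi_i$ to the account of $X_i$.
4. If the debt of an account $(G,j_G)$ exceeds its limit, increase $j_G$ by one. If the debt of the common account exceeds its limit, halt and set all later corrections to $+\infty$.

Over-coverage raises a region's weights, which lowers the correction there. Persistent under-coverage at a region's cap doubles that cap.

**Output.** For $p=\infty$, take $\widehat u=u_{m+1}$. For finite $p$, take $\widehat u=u_I$, with $I$ drawn uniformly from $\{1,\dots,m\}$ for each test point.

**Theorem 1 (Confinement).** *The rule satisfies $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$ whenever the calibration and test pairs are exchangeable.*

*Suppose they are i.i.d., A 1–A 3 hold, and $\varepsilon_p\le\sigma/208$. Then, with probability at least $1-\delta$ over calibration, for every $G\in\mathcal G$,*

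$$\|\widehat u\,\mathbb 1_G\|_p\lesssim\|\bar\Delta\mathbb 1_G\|_p+\varepsilon_p,\qquad \|\mathrm{Err}\,\mathbb 1_G\|_p\lesssim\|\Delta\mathbb 1_G\|_p+\varepsilon_p.\tag{5}$$

*For $p=\infty$, on the same event and for every $x$,*

$$\mathrm{Err}(x)\lesssim\Delta(x)+\min_{G\ni x}\|\bar\Delta\mathbb 1_G\|_\infty+\sqrt{\frac{k\log(64k/\delta)}{m}}.\tag{6}$$

The proof is in Section A. If $\mathcal G=\{\mathcal X\}$, then $\bar\Delta=\|\Delta\|_1$ and (6) is (1). In general, each covariate is charged for the *best* region that contains it. No condition is placed on the masses, shapes or overlaps of the regions.

Consider the example used to show that (1) needs its middle term: $\Delta=c\mathbb 1_A$, with $c$ small. Global calibration errs by order $cP_X(A)$ off $A$, even as $m\to\infty$. By (6), our error is $O(\sqrt{k\lambda/m})$ at every point of every region that avoids $A$. The rule does not need to know which regions these are.

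For $p=2$, dividing (5) by $P_X(G)^{1/2}$ gives the remainder $\sqrt{\lambda/(mP_X(G))}$. Apart from $\log k$, this is the fluctuation of calibrating on $G$ alone.

The random index can be removed under a density condition.

**Proposition 2 (Deterministic version).** *Let $p<\infty$ and $\bar u=m^{-1}\sum_{i\le m}u_i$. On a second fold of size $m$, let $\widehat Q$ be the split-conformal threshold of $\widehat S/(\bar u+\varepsilon)$. Use $\widehat u=\widehat Q_+(\bar u+\varepsilon)$, returning $\mathbb R$ if $\bar u=\infty$. This rule is marginally valid.*

*Suppose that the assumptions of Theorem 1 hold, and that the conditional densities of $\widehat S$ lie in $[\sigma',\sigma'']$ on $[0,2]$, with $4\varepsilon\le\sigma'$. Then (5) holds with probability at least $1-\delta$, with constants also depending on $(\sigma',\sigma'')$.*

## 3 Lower Bounds: The Cost of Marginal Validity

The uncalibrated set $\{\widehat S\le0\}$ satisfies the error bound in (5) with no remainder. Any necessary remainder is therefore a cost of marginal validity.

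We use one family of laws. Let $S(x,y)=|y|$ and $\widehat S(x,y)=|y|-1$. For $e:\mathcal X\to[0,1/2]$, let $P_e$ be the law under which $Y$ given $X=x$ is centred Laplace with scale $(1+e(x))/\log(1/\alpha)$. Then $q=1+e$ and $\Delta=e$. Conditions A 1–A 3 hold with constants depending only on $\alpha$.

In this section a rule may be randomized, may return arbitrary measurable sets, and may know $P_X$. We call it *valid* if its marginal coverage is at least $1-\alpha$ under every $P_e$.

**Theorem 3 (The remainder is optimal).** *For each $\Gamma\ge1$ there are $c>0$ and $m_0$, depending only on $(\Gamma,\alpha)$, with the following property. Let $p\in[1,\infty]$, $k\ge2$, $m\ge m_0\vee\lambda$ and $\delta\le1/m$. There is a finite design with at most $k$ regions, each of mass at least $1/2$, such that any valid rule satisfying*

$$\mathbb P_e\big(\|\mathrm{Err}\,\mathbb 1_G\|_p\le\Gamma\|\Delta\mathbb 1_G\|_p+\rho\ \text{ for all }G\big)\ge1-\delta\quad\text{for every }e$$

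*has $\rho\ge c\,\varepsilon_p$.*

The restriction on $\delta$ stops a rule from buying its coverage by returning $\mathbb R$ on the failure event.

At a well-fitted point lying only in badly fitted regions, (6) can exceed (1). This is unavoidable: keeping (1) everywhere forces propagation.

**Proposition 4.** *For each $\Gamma\ge1$ there is $c>0$, depending only on $(\Gamma,\alpha)$, such that for every $m$ there are a finite design and a region $G$ with the following property. Suppose that, for every $e$ vanishing on $G$, a valid rule satisfies, with probability at least $1-\delta$,*

$$\mathrm{Err}\le\Gamma(\Delta+\|\Delta\|_1)+\rho\ \text{ on }\mathcal X,\qquad \mathrm{Err}\le\rho\ \text{ on }G.$$

*Then $\rho+\delta\ge c$.*

Both results are proved in Section B.

## 4 Both Routes with a Common Score

So far every region has been compared with the same learned score. For $p\le2$, each may have its own reference. Assume $0\le q\le1/2$, which an affine change of $S$ achieves when $|q|$ has a known bound.

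Fix $k$ pairs $(G_a,h_a)$, with measurable $h_a:\mathcal X\to[0,1]$; regions may repeat. Run the rule of Section 2 on $\widehat S=S$. For pair $a$, replace $\psi_l(t)$ by $\psi_l(t-h_a(x))$, both in $\Psi$ and in the weight update.

**Theorem 5 (Region-specific references).** *Let $1\le p\le2$. This rule is marginally valid. Under A 1, A 2, $0\le q\le1/2$ and $\varepsilon_p\le\sigma/208$, with probability at least $1-\delta$, all its thresholds lie in $[0,1]$ and*

$$\|\mathrm{Err}\,\mathbb 1_{G_a}\|_p\lesssim\|(h_a-q)\mathbb 1_{G_a}\|_p+\sqrt{\lambda/m}\qquad\text{for every }a\le k.$$

A fitted quantile $\widehat q$ as reference represents score adaptation. A constant reference on a ball represents local calibration.

**Corollary 6.** *Assume A 1, A 2 and $0\le q\le1/2$. Let $P_X$ have a density at most $p_{\max}$ on $\mathcal X\subset[0,1]^d$, let $\widehat q$ be any fitted quantile, and put $\Delta=|\widehat q-q|$. There is a marginally valid rule with the following guarantee when $\log(m/\delta)/m$ is small enough. With probability at least $1-\delta$, for every ball $B$ of positive mass with centre in $[-1,2]^d$ and radius at most $\sqrt d$,*

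$$\mathbb E[\mathrm{Err}^2\mid X\in B]^{1/2}\lesssim\min\Big\{\mathbb E[\Delta^2\mid X\in B]^{1/2},\ \mathrm{Var}(q(X)\mid X\in B)^{1/2}\Big\}+\sqrt{\frac{\log(m/\delta)}{mP_X(B)}}.$$

*The expectations are over the test covariate and the index $I$. Constants also depend on $(d,p_{\max})$.*

A ball containing $\mathcal X$ gives the root-mean-square form of (1). On a smaller ball, the standard deviation of $q$ is at most its oscillation, which is the bias term in the RLCP bound of Anonymous (2026, Theorem 4). Up to a logarithm, one rule therefore matches both bounds in root mean square, at all locations and radii, with no bandwidth to select. Proofs are in Section C.

## 5 Conclusion

Score errors need not spread over the whole population. They can be confined within each of $k$ overlapping regions while marginal validity is kept exactly. The cost is (3): logarithmic in $k$ up to the root-mean-square norm, and polynomial in $k$ beyond it.

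**Limitations.** Theorem 1 needs a known target threshold and the scale condition A 3. The rule depends on $p$, $\delta$ and the order of the data. It lacks the $O(1/m)$ bound on marginal over-coverage that split conformal prediction has. For finite $p$ it is randomized, unless Proposition 2 applies. Optimality is a worst-case statement over families of regions, so particular families may allow less. Constants are not optimized, and we report no experiments.

## A Proofs for Section 2

A conservation law gives validity and bounds the weights. A supermartingale then shows that the caps and corrections in a region stay small unless the score error there is large.

We may assume $3\varepsilon\le\alpha$, which forces $\lambda<m$. For $p>2$ we have $\varepsilon=\theta^{1-2/p}(\lambda/m)^{1/p}$. The definitions then give, for all $p$,

$$\sqrt{\lambda/m}\le\varepsilon\le\theta,\qquad b\ge\lambda/\varepsilon\ge\lambda\ge4,\qquad \theta b=k\lambda\ \text{ if }\theta<1.\tag{7}$$

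### A.1 A deterministic lemma

**Lemma 7.** *For every data sequence, $b\mu+\sum_{G,l}W_{G,l}\le13b$ at all times, and*

$$\sum_{i\le m}\mathbb 1\{\widehat S(X_i,Y_i)\le u_i(X_i)\}\ge m\tau.$$

*Proof.* The stake and the weights stay positive. In round $i$, the quantity $b\mu$ changes by $-\mu_i\xi_i$, the total weight by $\Psi_i(X_i,u_i(X_i))\xi_i$, and the total balance by $g_i(X_i)\xi_i$. By (4), these changes sum to zero. Hence

$$b\mu+\sum_{G,l}W_{G,l}+\text{total balance}=2b.$$

If $\theta<1$, each region has $\lceil\log_2(1/\theta)\rceil\le1/\theta$ accounts; otherwise it has none. By (7), there are at most $b/\lambda+1\le b/2$ accounts in all. Their debt limits sum to at most $b+b/(1-2^{-1/2})\le4.5b$.

Suppose that $\mu\le13$ in all rounds so far. An account is never used after it passes its limit, so it passes the limit by at most $13$. The total balance is then at least $-4.5b-6.5b$. This gives the first claim, and with it $\mu\le13$ in the next round. Induction completes this part.

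Let $T\le m$ be the number of updates made. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\log13\ge\log\mu_{T+1}\ge-\frac1b\sum_{i\le T}\xi_i-\frac m{b^2}.$$

As $m/b=1/\varepsilon\le b/4$, we get $\sum_{i\le T}\xi_i\ge-3b$. After a halt, every observation is covered and $\xi_i=\alpha-3\varepsilon\ge0$. So $\sum_{i\le m}\xi_i\ge-3m\varepsilon$, which is the second claim. □

### A.2 A concentration lemma

Let $\mathcal F_i$ be generated by the first $i$ observations. Let $\mathcal A$ be a sub-$\sigma$-field on $\mathcal X$, and write $\mathbb E_i$ for expectation given $\mathcal F_{i-1}$ and $X_i^{-1}(\mathcal A)$.

**Lemma 8.** *Let $D\ge0$, $w_i$ and $v_i$ be $\mathcal A$-measurable functions, with $D$ fixed and $w_i,v_i$ determined by $\mathcal F_{i-1}$. Suppose that $w_iv_i\ge0$, $|v_i|\le1$ and $|w_i|\le\sigma|v_i|/4$. Suppose also that, whenever $w_i(X_i)\ne0$,*

$$\operatorname{sgn}(v_i(X_i))\,\mathbb E_i\xi_i\ge\sigma|v_i(X_i)|-D(X_i).$$

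*Then, with probability at least $1-e^{-\lambda}$, for all $n\le m$,*

$$\sum_{i\le n}\big\{w_i(X_i)\xi_i-w_i(X_i)^2\big\}\ge\frac\sigma4\sum_{i\le n}P(w_iv_i)-2\sum_{i\le n}P\big(|w_i|(D-\sigma|v_i|/5)_+\big)-\lambda.$$

*Proof.* Since $|\xi_i|\le1$, we may replace $D$ by $D\wedge2$. Put

$$U_i=\sigma w_iv_i/2\in[0,1],\qquad V_i=|w_i|(D-\sigma|v_i|/5)_+\in[0,1/2].$$

The variable $\xi_i$ ranges over an interval of length one. Evaluating functions at $X_i$, Hoeffding's lemma gives

$$\mathbb E_ie^{-w_i\xi_i+w_i^2}\le\exp\big\{-|w_i|(\sigma|v_i|-D)+\tfrac98w_i^2\big\}\le e^{V_i-U_i}.$$

The second step uses $1-\frac9{32}\ge\frac12+\frac15$. Next,

$$e^{V_i-U_i}\le e^{-U_i}+e^{V_i}-1\le1-U_i/2+2V_i.$$

Averaging over $X_i$ shows that

$$\exp\sum_{i\le n}\big\{-w_i(X_i)\xi_i+w_i(X_i)^2+PU_i/2-2PV_i\big\}$$

is a supermartingale started at one. Ville's maximal inequality gives the result. □

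### A.3 Proof of Theorem 1

*Validity.* The function $u_i$ depends only on the first $i-1$ observations. By exchangeability,

$$\mathbb P(\widehat S(X,Y)\le u_i(X))=\mathbb P(\widehat S(X_i,Y_i)\le u_i(X_i)).$$

By Lemma 7, the average of these probabilities is at least $\tau$. This proves validity for finite $p$. For $p=\infty$, the correction equals the cap until a halt, so $u_i$ is nondecreasing in $i$. Thus $u_{m+1}$ covers at least as often as each earlier iterate.

*Drift.* Let $\mathcal A$ be generated by the cells. The corrections, unspent stakes and account assignments are constant on cells. For $t\in[0,1]$, A 1 and (2) give

$$\mathbb P(\widehat S\le t\mid X=x)\ge F(q(x)+t-\Delta(x)\mid x)\ge\tau+\sigma t-\sigma_{\rm up}\Delta(x).$$

Before a halt, it follows that

$$\mathbb E_i\xi_i\ge\sigma u_i(X_i)-D(X_i),\qquad D:=\sigma_{\rm up}\bar\Delta+3\varepsilon.\tag{8}$$

If $u_i(X_i)=1$, either option in A 3 gives

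$$\mathbb E_i\xi_i\ge\sigma/2-3\varepsilon\ge\sigma/4.\tag{9}$$

In each use of Lemma 8 below, we set $w_i=v_i=0$ after a halt.

*Step 1: the rule does not halt.* Take $v_i=1/4$. Take $w_i=\sigma g_i/208$ on points assigned to the common account, and $w_i=0$ elsewhere. Where $w_i\ne0$ we have $u_i=1$. By (9) and $g_i\le13$, Lemma 8 applies with zero in place of $D$. With probability at least $1-e^{-\lambda}$, the common balance is always at least $-208\lambda/\sigma$. This is at least $-b$, by (7) and $\varepsilon\le\sigma/208$.

*Step 2: the caps stay small.* Let $p>2$, fix $G$, and put $E=\|\bar\Delta\mathbb 1_G\|_p$. Let $j_0$ be the least integer with $2^{j_0/2}\ge104/\sigma$. Consider a fixed $j\ge j_0$ with $\kappa_j<1$. By (7), the debt limit of account $(G,j)$ equals $2^{j/2}\lambda/\kappa_j$.

Take $v_i=\kappa_j$. Take $w_i=\sigma\kappa_jg_i/52$ on points assigned to $(G,j)$, and $w_i=0$ elsewhere. Where $w_i\neq0$, the point lies in $G$ and $u_i=\kappa_j$. By (8) and Lemma 8, with probability at least $1-e^{-\lambda}$ the debt never exceeds

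$$26m\,P\big(\mathbb 1_G(\sigma_{\rm up}\bar\Delta-\sigma\kappa_j/10)_+\big)+\frac{52\lambda}{\sigma\kappa_j}.\tag{10}$$

Here we used $3\varepsilon\le\sigma\kappa_j/10$, which follows from $\varepsilon\le\theta$ and $j\ge j_0$. The second term in (10) is at most half the debt limit. We choose a deterministic level $j_*$ at which the first term is too.

For $p=\infty$, let $j_*$ be the least $j\ge j_0$ with $\kappa_j\ge10\sigma_{\rm up}E/\sigma$. The first term then vanishes. Since $\theta=\varepsilon$ in this case,

$$\kappa_{j_*}\lesssim E+\varepsilon.\tag{11}$$

For $2<p<\infty$, use $(z-z')_+\le z^p/(z')^{p-1}$ to bound the first term by $C_1mE^p/\kappa_j^{p-1}$. Let $j_*$ be the least $j\ge j_0$ with $2^{j/2}\kappa_j^{p-2}\lambda\ge2C_1mE^p$. Minimality and $\theta^{p-2}\lambda/m=\varepsilon^p$ give

$$2^{j_*/2}\kappa_{j_*}^{p-2}\lambda/m\lesssim E^p+\varepsilon^p.\tag{12}$$

If $\kappa_{j_*}<1$, then with probability at least $1-e^{-\lambda}$ the level of $G$ never passes $j_*$. Together with Step 1, this yields

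$$u_i(x)\le\kappa_{j_*}\qquad(x\in G,\ i\le m+1).\tag{13}$$

If $\kappa_{j_*}\ge1$, Step 1 alone gives (13). The same holds for $p\le2$, where we set $j_*=0$.

*Step 3: the corrections are small in $L^p$.* Let $p<\infty$, with $E$ defined as above. Put $H=1$ for $p\le2$ and $H=2^{(j_*+1)(p-2)}$ for $p>2$. Then $|\psi(v)|\le H|v|$ for $|v|\le\kappa_{j_*}$. Let $l$ be the least positive integer with $2^{-l}H\le\sigma/4$.

Apply Lemma 8 with

$$v_i=u_i,\qquad w_i=\mathbb 1_G\,\mathbb 1\{u_i\le\kappa_{j_*}\}\,2^{-l}\psi(v_i).$$

On the event (13), $w_i=\mathbb 1_G\psi_l(v_i)$, because the truncation is inactive. Lemma 7 then gives

$$\sum_{i\le m}\{w_i(X_i)\xi_i-w_i(X_i)^2\}\le\log\frac{W_{G,l}^{\rm final}}{W_{G,l}^{\rm initial}}\le\log(13k2^l)\le\lambda+l.$$

Since $\psi$ is increasing and $D\ge\varepsilon$,

$$|w_i|(D-\sigma|v_i|/5)_+\le\mathbb 1_G2^{-l}\psi(5D/\sigma)D\lesssim\mathbb 1_G2^{-l}s^{2-p}D^p.$$

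Also, $|v|^p\lesssim s^{p-2}v\psi(v)+\varepsilon^p$ for all $v$. Multiplying the inequality of Lemma 8 by $2^ls^{p-2}/m$, we obtain

$$\frac1m\sum_{i\le m}P(\mathbb 1_G|v_i|^p)\lesssim P(\mathbb 1_GD^p)+\varepsilon^p+\frac{2^ls^{p-2}(\lambda+l)}m.\tag{14}$$

For $p\le2$, the index $l$ is bounded by a constant, and the last term is $\lesssim\varepsilon^{p-2}\lambda/m=\varepsilon^p$. For $p>2$, we have $2^ls^{p-2}\lesssim\kappa_{j_*}^{p-2}$ and $\lambda+l\lesssim2^{j_*/2}\lambda$, so (12) bounds the last term. In both cases the right side of (14) is $\lesssim E^p+\varepsilon^p$. The left side is $\|\widehat u\mathbb 1_G\|_p^p$.

*Conclusion.* We have used at most $2k+1$ events, and $(2k+1)e^{-\lambda}\le\delta$. The first bound in (5) follows from (14), or from (11) and (13) when $p=\infty$.

The set $\widehat C(x)$ lies between the sublevel sets of $S(x,\cdot)$ at $q(x)+\widehat u(x)\pm\Delta(x)$. Hence

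$$\mathrm{Err}(x)\le(\sigma_{\rm up}\vee L_{\rm len})\{\Delta(x)+\widehat u(x)\}.$$

Each $G$ is a union of cells, so Jensen's inequality gives $\|\bar\Delta\mathbb 1_G\|_p\le\|\Delta\mathbb 1_G\|_p$. This proves the second bound in (5). Since (13) holds at every point of every region, (6) follows too. □

### A.4 Proof of Proposition 2

Validity is that of split conformal prediction, as taking a positive part only enlarges the sets.

Work on the event of Theorem 1, so that $u_i\le1$. Let $\widehat F(\cdot\mid x)$ be the conditional CDF of $\widehat S$. By Lemma 7 and the Azuma–Hoeffding inequality, outside an event of probability $e^{-\lambda}$,

$$\frac1m\sum_i\int\widehat F(u_i(x)\mid x)\,dP_X(x)\ge\tau-\varepsilon.$$

Put $C=(\sigma''\vee4)/\sigma'$. At every $x$,

$$\widehat F(C(\bar u+\varepsilon)\mid x)\ge\frac1m\sum_i\widehat F(u_i\mid x)+4\varepsilon.$$

If $C(\bar u+\varepsilon)\le2$, this follows by comparing both sides with $\widehat F(0\mid x)+\sigma''\bar u+4\varepsilon$. Otherwise the left side is at least $\widehat F(1\mid x)+\sigma'$.

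The normalized score is thus at most $C$ with probability at least $\tau+3\varepsilon$. Outside another event of probability $e^{-\lambda}$, its empirical frequency on the second fold is at least $\tau+2\varepsilon\ge\lceil(m+1)\tau\rceil/m$. So $\widehat Q\le C$. Jensen's inequality gives $\|\bar u\mathbb 1_G\|_p\le\|u_I\mathbb 1_G\|_p$, and $(2k+3)e^{-\lambda}\le\delta$. □

## B Proofs for Section 3

### B.1 Validity forces excess length

For a rule $C$, let $u(x)$ be $(|C(x)|-2)_+\wedge1$, averaged over any test-time draw. The oracle length is $2+2e$, so $u\le\mathrm{Err}+2e$, with $\mathrm{Err}$ averaged over the draw. This averaging does not increase $L^p$ norms.

The conditional density $f$ of $Y$ is symmetric and decreasing in $|y|$, with $f(1)\le1$. Hence $(\mathbb 1_C-\mathbb 1_{[-1,1]})(f-f(1))\le0$. It follows that the averaged coverage of $C(x)$ exceeds the coverage of $[-1,1]$ by at most $u(x)$. The latter coverage is

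$$1-\alpha^{1/(1+e(x))}\le\tau-c_1e(x),\qquad c_1=\tfrac23\alpha\log(1/\alpha).$$

Every valid rule therefore satisfies

$$\mathbb E_e\,Pu\ge c_1Pe.\tag{15}$$

Our designs consist of a point $o$ and $K$ blocks. Each block has mass $\pi$ and contains $n$ equally likely points, with $K\pi\le1/2$. We draw $e$ at random, as in Assouad's method (Tsybakov, 2009): $e(o)=0$, and the other values are independent and uniform on $\{0,t\}$.

For a block point $z$, write $\mathbb E_{z,t}$ and $\mathbb E_{z,0}$ for expectation given $e(z)=t$ and $e(z)=0$. The Kullback–Leibler divergence between the two Laplace laws is $t-\log(1+t)\le t^2/2$. By convexity, the two laws of the calibration sample satisfy

$$\mathrm{KL}(\mathbb P_{z,t}\,\|\,\mathbb P_{z,0})\le\frac{m\pi t^2}{2n}.\tag{16}$$

Put $L=2(\Gamma+2)$ and $R=\mathbb E\,P(u-Le)_+$, where $\mathbb E$ also averages over $e$. Since $u=(u-Le)_++(u\wedge Le)$, inequality (15) gives

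$$\frac{c_1K\pi t}2\le R+\frac\pi{2n}\sum_z\mathbb E_{z,t}[u(z)\wedge Lt].\tag{17}$$

**Lemma 9.** *If $m\pi t^2/n\le(c_1/L)^2$, then $c_1K\pi t\le8R$.*

*Proof.* By (16) and Pinsker's inequality, the total variation distance is at most $c_1/(2L)$. So

$$\mathbb E_{z,t}[u(z)\wedge Lt]\le\mathbb E_{z,0}u(z)+c_1t/2.$$

Moreover, $\frac\pi{2n}\sum_z\mathbb E_{z,0}u(z)\le R$. Insert both bounds in (17). □

### B.2 Proof of Theorem 3

*Design.* Take $m_0\ge64$. For $p\le2$, let $K=1$ and $\pi=1/2$. For $p>2$, let $p'=p/(p-1)$ and

$$K=\big\lfloor\min\{k/2,(m/\lambda)^{1/p'}\}\big\rfloor,\qquad\pi=K^{-p'}/2.$$

Put $c_2=\min\{1/4,c_1/(2L)\}$ and $t=c_2\sqrt{\lambda/(m\pi)}$. In both cases $m\pi\ge\lambda/2$, so $t\le1/2$. Using $1-p'/2=\frac{p-2}{2(p-1)}$ when $p>2$, we find

$$K\pi\le1/2,\qquad K\pi^{1-1/p}\le1,\qquad K\pi t\ge c_2\varepsilon_p/3.\tag{18}$$

The block size depends on which part of $\lambda$ dominates.

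- If $k\le\delta^{-2}$, take $n=1$. Then $\lambda\le4\log(1/\delta)$.
- If $k>\delta^{-2}$, take $n=\lfloor\frac12\log_2k\rfloor$. Then $\lambda\le4n$ and $K\le m\le\sqrt k$.

The regions are all sets $\{o\}\cup T$, where $T$ is a subset of one block. There are at most $K2^n\le k$ of them.

*The guarantee bounds $R$.* On the event in the theorem, every region satisfies

$$\|u\mathbb 1_G\|_p\le(L/2)\|e\mathbb 1_G\|_p+\rho.$$

In a given block, take $T=\{z:u(z)>Le(z)\}$. Then $\|u\mathbb 1_T\|_p\le\frac12\|u\mathbb 1_T\|_p+\rho$, and Hölder's inequality gives $P(u\mathbb 1_T)\le2\rho\pi^{1-1/p}$. The region $\{o\}$ gives $P(u\mathbb 1_{\{o\}})\le\rho$. Sum over blocks using (18), and use $u\le1$ off the event. This yields

$$R\le3\rho+\delta.$$

*The case $k>\delta^{-2}$.* Here $m\pi t^2/n\le4c_2^2\le(c_1/L)^2$. Lemma 9 gives $c_1K\pi t\le8(3\rho+\delta)$.

*The case $k\le\delta^{-2}$.* By the guarantee on $\{o,z\}$, the event $\mathcal E=\{u(z)>\rho\pi^{-1/p}\}$ has $\mathbb P_{z,0}(\mathcal E)\le\delta$. Data processing gives $\mathrm{KL}\ge\mathbb P_{z,t}(\mathcal E)\log(1/\delta)-\log2$. By (16), for $m_0$ large enough,

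$$\mathbb P_{z,t}(\mathcal E)\le2c_2^2+\frac{\log2}{\log m}\le c_2.$$

Hence $\mathbb E_{z,t}[u(z)\wedge Lt]\le\rho\pi^{-1/p}+c_1t/2$. Now (17) and (18) give $c_1K\pi t\le4R+2\rho\le8(3\rho+\delta)$.

In both cases $3\rho+\delta\ge c_1c_2\varepsilon_p/24$. Since $\delta\le1/m\le\varepsilon_p/\sqrt m$, enlarging $m_0$ absorbs $\delta$. □

### B.3 Proof of Proposition 4

Take $K=1$, $t=1/2$, $\pi=c_1/(16\Gamma)$ and $G=\{o\}$. Choose $n$ large enough for Lemma 9. Since $\|e\|_1\le\pi t$, the assumed bounds give

$$u\le Le+\Gamma\pi t\,\mathbb 1_{G^c}+\rho$$

with probability at least $1-\delta$. Thus $R\le\Gamma\pi^2t+\rho+\delta$. Lemma 9 yields $c_1\pi t\le c_1\pi t/2+8(\rho+\delta)$, so $\rho+\delta\ge c_1\pi/32$. □

## C Proofs for Section 4

### C.1 Proof of Theorem 5

Here $\theta=1$, so only the common account exists. Since $0\le h_a\le1$, we have $\Psi(x,0)\le0\le\Psi(x,1)$. Thus (4) is well defined, $0\le g\le\mu$, and $g>0$ only where $u=1$. Lemma 7 and the proof of validity apply unchanged.

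Let $\mathcal A$ be the full $\sigma$-field on $\mathcal X$. By (2) and $q\le1/2$, inequality (9) holds. So Step 1 excludes a halt with probability at least $1-e^{-\lambda}$.

For pair $a$, put $v_i=u_i-h_a\in[-1,1]$ and $D=\sigma_{\rm up}|h_a-q|+3\varepsilon$. The values $F(u_i\mid x)$ and $F(q+v_i\mid x)$ differ by at most $\sigma_{\rm up}|h_a-q|$. By (2), at $X_i$,

$$\operatorname{sgn}(v_i)\,\mathbb E_i\xi_i\ge\sigma|v_i|-D.$$

Step 3 now applies with $H=1$ and $w_i=\mathbb 1_{G_a}2^{-l}\psi(v_i)$. Inequality (14) gives

$$\|(\widehat u-h_a)\mathbb 1_{G_a}\|_p\lesssim\|(h_a-q)\mathbb 1_{G_a}\|_p+\varepsilon.$$

Finally, $\mathrm{Err}\lesssim|\widehat u-q|$. The triangle inequality and a union bound over $k+1$ events finish the proof. □

### C.2 Proof of Corollary 6

Use as regions the balls with centres in $m^{-1}\mathbb Z^d\cap[-1,2]^d$ and radii in $m^{-1}\mathbb Z\cap(0,\sqrt d]$. Pair each with $\widehat q$ truncated to $[0,1]$, and with every constant in $m^{-1}\mathbb Z\cap[0,1]$. Then $\lambda\lesssim\log(m/\delta)$. Apply Theorem 5 with $p=2$.

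Every ball $B$ in the statement contains a set $B'$, either a grid ball or empty, with $P_X(B\setminus B')\le C_dp_{\max}/m$. The thresholds lie in $[0,1]$, so $\mathrm{Err}\lesssim1$ on $B\setminus B'$. For each reference $h$, therefore,

$$\|\mathrm{Err}\,\mathbb 1_B\|_2\lesssim\|(h-q)\mathbb 1_B\|_2+\sqrt{\log(m/\delta)/m}.$$

Take $h$ to be the truncated $\widehat q$, or the grid constant nearest to $\mathbb E[q(X)\mid X\in B]$. Dividing by $P_X(B)^{1/2}$ gives the claim. □
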